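# Reweighted $l_1$-norm Penalized LMS on a Tapped Delay Line: An Error Floor That Depends on the Sparsity Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess mean square error (MSE) of the reweighted $l_1$-norm penalized least mean square (LMS) algorithm is studied without the independence assumption. The filter has length $N$, white binary input, noise variance $\sigma^2$ and step size $\mu\le 1/N$. The error turns out to depend on the basis in which the channel is sparse. In the discrete cosine transform (DCT) basis it is at least a constant times $(\mu N)^2\sigma^2$, however sparse the channel is, for every attraction strength up to the level of the gradient noise. For fixed $\mu N$ this order is attained, and no basis is worse. In the time basis the same algorithm achieves $O(N^{-1/5})\sigma^2$, as it would in every basis if the regressors were independent. The gain over standard LMS is therefore unbounded in the time basis and bounded in the DCT basis, where the independence assumption is wrong by a factor polynomial in $N$. The penalty itself creates the floor: thresholding the output of standard LMS avoids it in every basis.

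**Keywords:** Channel estimation, Independence assumption, Least mean square (LMS), Sparsity basis.

## 1. Introduction

The least mean square (LMS) algorithm is usually analyzed by treating successive regressors as independent [1], [2]. In channel estimation the regressors come from a tapped delay line, and two consecutive ones share all but one of their entries. The independence assumption is accepted because its predictions for standard LMS are good.

Sparsity-aware LMS algorithms add a term that attracts the coefficients to zero. The zero-attracting (ZA) and reweighted zero-attracting (RZA) algorithms appear in [3], and an $l_0$ version appears in [4]. Building on the reweighting idea of [5], Taheri and Vorobyov [6] introduced the reweighted $l_1$-norm penalized LMS algorithm and asked when its excess mean square error (MSE) is below that of standard LMS. They also extended it to an arbitrary sparsity basis. Their simulations with 16 taps show similar gains in the time basis and in the discrete cosine transform (DCT) basis.

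The steady-state analyses in [6], [7], [8] use the independence assumption, and so does the multistep dominance theorem of [9]. A rigorous long-filter limit is derived in [10], again for independent regressors. With independent white Gaussian regressors the sparsity basis cannot matter, because the model is rotation invariant.

The effect of the delay line has mostly been studied for standard LMS. The independence theory is justified for small step sizes in [11], an exact two-tap analysis is given in [12], and long filters are treated in [13], [14]. The closest work on the role of the basis is [15], which shows that random Toeplitz matrices have weaker concentration on frequency-sparse vectors than on time-sparse ones. That result concerns a finite batch of measurements. The effect found here is different: it persists with unlimited data, and standard LMS does not exhibit it.

In this paper we keep the delay line and allow the step size $\mu$ to be as large as $1/N$, where $N$ is the filter length. The main result, Theorem 1, is an excess MSE floor of order $(\mu N)^2\sigma^2$ in the DCT basis. Theorem 2 gives a matching upper bound in every basis. It also shows that there is no such floor in the time basis, or under the independence assumption. To our knowledge, neither the floor nor an unbounded sparsity gain for this algorithm on a delay line has been proved before. The lower bound combines the energy conservation argument of adaptive filtering [2] with sinusoidal probing of a nonlinearity, an idea familiar from describing functions [16].

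Section 2 gives the model and the facts needed about standard LMS. Section 3 describes the penalized algorithm. The two theorems are proved in Section 4 and compared in Section 5. Conclusions are drawn in Section 6.

## 2. System Model and Preliminaries

### 2.1. System Model

The input symbols $x_k$ are independent and equal to $\pm1$ with equal probability, as in the examples of [6]. The regressor is $\boldsymbol x_k=[x_k\ \cdots\ x_{k-N+1}]^T$, and the desired response is $d_k=\boldsymbol w^T\boldsymbol x_k+n_k$. The noise $n_k$ is white Gaussian with variance $\sigma^2>0$ and is independent of the input. In the *independence model*, used only for comparison, the vectors $\boldsymbol x_k$ are instead independent and uniform on $\{\pm1\}^N$.

Let $\boldsymbol w_k$ be the estimate of the channel $\boldsymbol w$, and let the orthogonal matrix $\boldsymbol\Psi$ be the sparsity basis. Define
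$$
\boldsymbol\theta=\boldsymbol\Psi\boldsymbol w,\qquad \boldsymbol c_k=\boldsymbol\Psi\boldsymbol w_k,\qquad \boldsymbol u_k=\boldsymbol\Psi\boldsymbol x_k,\qquad \boldsymbol v_k=\boldsymbol c_k-\boldsymbol\theta,\qquad y_k=\boldsymbol u_k^T\boldsymbol v_k .
$$
The error signal is $e_k=n_k-y_k$, and the excess MSE at time $k$ is $E y_k^2$. We have $\|\boldsymbol u_k\|^2=N$ and $E\boldsymbol u_k\boldsymbol u_k^T=\boldsymbol I$. By Khintchine's inequality, every moment of an entry $u_{k,j}$ is bounded uniformly in $N$ and $\boldsymbol\Psi$. Throughout,
$$
\eta\triangleq\mu N\in(0,1].
$$
The time basis is $\boldsymbol\Psi=\boldsymbol I$. The DCT basis is
$$
\Psi_{jm}=\gamma_j\cos\big(\omega_j(m+\tfrac12)\big),\qquad \omega_j=\pi j/N,\qquad 0\le j,m<N,
$$
with $\gamma_0=\sqrt{1/N}$ and $\gamma_j=\sqrt{2/N}$ for $j\geq 1$.

We write $\|Z\|_{L^p}=(E|Z|^p)^{1/p}$ and $t_+=\max(t,0)$. Sums over $k<l$ start at $k=0$. The letter $C$ denotes an absolute constant that may change from line to line.

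### 2.2. Standard LMS

For standard LMS, $\boldsymbol v_{k+1}=(\boldsymbol I-\mu\boldsymbol u_k\boldsymbol u_k^T)\boldsymbol v_k+\mu n_k\boldsymbol u_k$. Since
$$
\|(\boldsymbol I-\mu\boldsymbol u_k\boldsymbol u_k^T)\boldsymbol v\|^2=\|\boldsymbol v\|^2-\mu(2-\eta)(\boldsymbol u_k^T\boldsymbol v)^2,
$$
each transition matrix has norm at most one. A product of them has norm below one if its regressors span $\mathbb R^N$. An input block of $N$ ones followed by $N-1$ minus ones gives such regressors, and disjoint blocks are independent. Hence, for fixed $N$, products of transition matrices decay geometrically in mean square. The same holds in the independence model.

The following elementary facts serve as benchmarks.

**Proposition 1.** *Let $\kappa=\mu\sigma^2/(2-\eta)$, let $N\ge2$, and let $\boldsymbol\theta$ have $S$ nonzero entries. For every $\boldsymbol\Psi$, the limiting excess MSE of standard LMS is*

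1. *$N\kappa$ if the estimate is used as it is;*
2. *$S\kappa$ if only the entries of $\boldsymbol c_k$ on the true support are used;*
3. *at most $(2\log N+1)(S+1)\kappa$ if $\boldsymbol c_k$ is soft thresholded at $\sqrt{2\kappa\log N}$.*

*In the last two cases the modified estimate is not fed back into the recursion.*

*Proof.* Let $\boldsymbol\Phi_k$ be the product of the first $k$ transition matrices. We have
$$
\kappa(\boldsymbol I-\mu\boldsymbol u_k\boldsymbol u_k^T)^2+\mu^2\sigma^2\boldsymbol u_k\boldsymbol u_k^T=\kappa\boldsymbol I .
$$
Given the input, $\boldsymbol v_k$ is therefore Gaussian with mean $\boldsymbol\Phi_k\boldsymbol v_0$ and covariance $\kappa(\boldsymbol I-\boldsymbol\Phi_k\boldsymbol\Phi_k^T)$. Its moments are bounded, and in the limit it is $\mathcal N(\boldsymbol 0,\kappa\boldsymbol I)$ and independent of $\boldsymbol u_k$. Each excess MSE thus converges to the risk of the corresponding estimator of $\boldsymbol\theta$ from an observation $\mathcal N(\boldsymbol\theta,\kappa\boldsymbol I)$. This proves the first two claims. The risk of soft thresholding is at most $(2\log N+1)(\kappa+\sum_j\min(\theta_j^2,\kappa))$ by [17, Theorem 1], which proves the third. ∎

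## 3. Reweighted $l_1$-norm Penalized LMS in a Sparsity Basis

With the weights applied in the basis $\boldsymbol\Psi$, the algorithm of [6] is
$$
\boldsymbol c_{k+1}=\boldsymbol c_k+\mu e_k\boldsymbol u_k-\boldsymbol a_k,\qquad a_{k,j}=\lambda\,\mathrm{sgn}(c_{k,j})\,q(c_{k-1,j}),\qquad q(t)=\frac{\epsilon}{\epsilon+|t|}. \tag{1}
$$
In the notation of [6], $\epsilon=\epsilon_{\rm r}$ and $\lambda=\rho_{\rm r}/\epsilon_{\rm r}$. The initial values are arbitrary and deterministic. The choice $\epsilon=\infty$, meaning $q\equiv1$, is ZA-LMS. Replacing $c_{k-1,j}$ by $c_{k,j}$ gives RZA-LMS, and all proofs below remain valid with that replacement.

The ratio $\lambda/(\mu\sigma)$ compares the largest attraction step with the typical noise step. It equals $0.8$ in the third simulation example of [6].

Since $\boldsymbol a_k$ is bounded, the geometric decay in Section 2.2 gives $\sup_kE\|\boldsymbol v_k\|^2<\infty$ for each $N$. We let $\xi$ denote any limit point of $M^{-1}\sum_{k=1}^MEy_k^2$ as $M\to\infty$. All our bounds hold for every such limit point.

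In the proofs we move the time origin to an independent instant drawn uniformly from $\{1,\dots,M\}$, and let $M\to\infty$ along a sequence realizing $\xi$. Then $Ey_k^2=\xi+o(1)$ for each fixed $k$. Moreover, any quantity with bounded mean has the same mean at two fixed instants, up to $o(1)$. These $o(1)$ terms are omitted. By rescaling, we also take $\sigma=1$ in all lemmas and proofs.

**Lemma 1.** *For every $\boldsymbol\Psi$, in both input models,*
$$
\mu\xi+2\lambda\sum_jE\big[|c_{k,j}|q(c_{k,j})\big]\le\mu\eta+2\lambda\|\boldsymbol\theta\|_1+4\lambda N(\mu+\mu\sqrt\xi+\lambda). \tag{2}
$$
*Consequently, for $\lambda>0$,*
$$
\beta\triangleq\frac1N\sum_jE[1-q(c_{k,j})]\le\frac2\epsilon\Big(\frac{\mu^2}{\lambda}+\mu+\mu\sqrt\xi+\lambda+\frac{\|\boldsymbol\theta\|_1}{N}\Big). \tag{3}
$$

*Proof.* The mean increment of $\|\boldsymbol v_k\|^2$ is zero, so
$$
\mu(2-\eta)\xi+2E\boldsymbol a_k^T\boldsymbol v_k=\mu\eta+2\mu E[y_k\boldsymbol u_k^T\boldsymbol a_k]+E\|\boldsymbol a_k\|^2\le\mu\eta+2\eta\lambda\sqrt\xi+N\lambda^2 .
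$$
Since $|t|\,|q(t)-q(t')|\le|t-t'|$,
$$
\boldsymbol a_k^T\boldsymbol v_k\ge\lambda\sum_j|c_{k,j}|q(c_{k,j})-\lambda\|\boldsymbol c_k-\boldsymbol c_{k-1}\|_1-\lambda\|\boldsymbol\theta\|_1 .
$$
Also $E\|\boldsymbol c_k-\boldsymbol c_{k-1}\|_1\le N(\mu+\mu\sqrt\xi+\lambda)$. This gives (2), and (3) follows from $1-q(t)=|t|q(t)/\epsilon$. ∎

## 4. Excess MSE Study of the Penalized Algorithm

### 4.1. Error Floor in the DCT Basis

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\boldsymbol\Psi$ be the DCT basis, $N\ge C_0$, $\mu N\le1$, $\lambda\ge0$, and*
$$
\epsilon\ge C_0\Big(\lambda+\mu\sigma\sqrt N+\frac{\|\boldsymbol\theta\|_1}{N}\Big). \tag{4}
$$
*Then algorithm (1) on the tapped delay line satisfies*
$$
\xi\ \ge\ \exp\Big(-C_0\Big(1+\frac{\lambda^2}{\mu^2\sigma^2}\Big)\Big)\,(\mu N)^2\sigma^2 .
$$

Condition (4) always holds for ZA-LMS. For fixed $\epsilon$ and $\sigma$ and any $\lambda\le\mu\sigma$, it holds for large $N$ whenever $\|\boldsymbol\theta\|_1=o(N)$.

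The idea is to add a weak tone to the noise. A DCT coefficient at frequency distance $D$ from the tone oscillates with amplitude proportional to $1/D$. The attractor dissipates energy in proportion to that amplitude, so the total dissipation contains a harmonic sum. This energy can only be supplied through $y_k$, which therefore cannot be small.

We first bound the feedback term $\boldsymbol F_l=\mu\sum_{k<l}y_k\boldsymbol u_k$, allowing any dependence between $y_k$ and the input.

**Lemma 2.** *For $l\le N$, we have $N^{-1}\sum_j\|F_{l,j}\|_{L^{4/3}}\le C\mu\sqrt{l\xi}$.*

*Proof.* Put $Y(t)=\sum_{k<l}y_ke^{\mathrm ikt}$ and $X(t)=\sum_{|m|<N}x_me^{-\mathrm imt}$. Let $P$ be the projection of $XY$ onto the frequencies $0,\dots,N-1$. Its coefficient vector is $\sum_{k<l}y_k\boldsymbol x_k$, so $|F_{l,j}|\le\mu\sqrt{2/N}\,|P(\omega_j)|$.

We use two classical facts [18, Chapters VII and X], with integrals taken over the circle with normalized measure. The Marcinkiewicz–Zygmund inequality gives $N^{-1}\sum_j|P(\omega_j)|^{4/3}\le C\int|P|^{4/3}$ for polynomials of degree below $N$. By M. Riesz's theorem, projections onto frequency intervals are uniformly bounded on $L^{4/3}$. With Hölder's inequality,
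$$
\frac1N\sum_jE|P(\omega_j)|^{4/3}\le C\,E\!\int|XY|^{4/3}\le C\Big(E\!\int|X|^4\Big)^{1/3}\Big(E\!\int|Y|^2\Big)^{2/3}\le C(Nl\xi)^{2/3}.
$$
Jensen's inequality completes the proof. ∎

Next we show that most coefficients stay close to zero.

**Lemma 3.** *If $\lambda>0$, $\xi\le1$ and $1\le T\le N$, then*
$$
\frac1N\sum_j\Pr(|c_{k,j}|>5\lambda T)\le\beta+\frac{C\mu}{\lambda\sqrt T}.
$$

*Proof.* Take $k=0$, fix $j$, and drop it from the notation. Write $c_l=c_0+W_l-\sum_{k<l}a_k$, where $W_l=\mu\sum_{k<l}n_ku_k-F_l$. Let $\chi(t)=(|t|-4\lambda T)_+$.

If $|c_0|\le3\lambda T$, then $\chi(c_T)\le|W_T|$. Otherwise, for $l<T$, the value $c_l$ has the sign of $c_0$ unless $|W_l|\ge\lambda T$. Hence $\mathrm{sgn}(c_0)a_l\ge\lambda q(c_{l-1})-2|W_l|/T$. In both cases
$$
\chi(c_T)-\chi(c_0)\le-\lambda T\,\mathbf 1\{|c_0|>5\lambda T\}+\lambda\sum_{l<T}\big(1-q(c_{l-1})\big)+\frac2T\sum_{l<T}|W_l|+|W_T| .
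$$
The left side has mean zero. By Lemma 2, the average of $E|W_l|$ over $j$ is at most $C\mu\sqrt T$. Averaging the inequality over $j$ proves the claim. ∎

We now define the tone. Let $10\le T\le N$ and $h>0$. Draw $\omega$ uniformly from $[0,\pi]$ and $\varphi$ uniformly from $[0,2\pi)$, independently of each other and of everything else. Set
$$
s_k=\frac h\mu\,b_k\cos(\omega k+\varphi),\qquad b_k=\sin\frac{\pi k}{T-1},\qquad0\le k<T,
$$
and $s_k=b_k=0$ for other $k$. Define
$$
\boldsymbol V_l=\mu\sum_{k<l}s_k\boldsymbol u_k,\qquad \nu_{l,j}^2=E[V_{l,j}^2\mid\omega],\qquad D_j=T|\omega-\omega_j| .
$$
The density of $D_j$ is at most $1/T$ everywhere and at least $1/(\pi T)$ on $[0,T]$.

**Lemma 4.** *The following hold, with an absolute constant $D_*$.*

1. *$\nu_{T,j}\le ChT\big[(1+D_j)^{-2}+\sqrt{T/N}\,(1+D_j)^{-1}\big]$.*
2. *If $T\le N/D_*$, $b_{l-1}\ge1/2$ and $D_j\ge D_*$, then $\nu_{l,j}\ge hT/(CD_j)$.*
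3. *$E[|V_{l,j}|\mid\omega]\ge\nu_{l,j}/3$.*

*Proof.* Let $B_l(t)=\sum_{k<l}b_ke^{\mathrm ikt}$ and $\psi_j(t)=\sum_m\Psi_{jm}e^{\mathrm imt}$. Parseval's identity and averaging over $\varphi$ give
$$
\nu_{l,j}^2=\frac{h^2}{2}\int_{-\pi}^{\pi}|B_l(t-\omega)|^2\,|\psi_j(t)|^2\frac{dt}{2\pi}. \tag{5}
$$
Here $|\psi_j|^2/2\pi$ is an even probability density. Summing geometric series shows that
$$
|\psi_j(t)|^2\le \frac{C}{N(|t|-\omega_j)^2}. \tag{6}
$$
The differences $b_k-b_{k-1}$, $1\le k<T$, are monotone and of size $O(1/T)$. Two summations by parts therefore give, for $0<|t|\le\pi$,
$$
|1-e^{\mathrm it}|\,|B_l(t)|=b_{l-1}+O\big(1/(T|t|)\big). \tag{7}
$$

Since $b_{T-1}=0$, we obtain $|B_T(t)|\le CT(1+T|t|)^{-2}$. This proves the first claim for $D_j\le1$. For $D_j>1$, split (5) according to whether $\big||t|-\omega_j\big|\le D_j/(2T)$. On that set, $|B_T(t-\omega)|\le CT/D_j^2$. On its complement, use (6) and $\int|B_T|^2dt/2\pi\le T$.

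For the second claim, (6) shows that the set $\{t\in[0,\pi]:|t-\omega_j|\le1/T\}$ has mass at least $1/4$ if $D_*$ is large. On this set, (7) gives $|B_l(t-\omega)|\ge T/(CD_j)$.

Finally, given $(\omega,\varphi)$, the variable $V_{l,j}$ is a weighted sum of independent signs. Its variance is a nonnegative quadratic form in $(\cos\varphi,\sin\varphi)$, and so is at most $2\nu_{l,j}^2$. Hence $E[V_{l,j}^4\mid\omega]\le6\nu_{l,j}^4$. The third claim follows from
$$
E|Z|\ge(EZ^2)^{3/2}/(EZ^4)^{1/2}, \tag{8}
$$
which is a case of Hölder's inequality. ∎

Run a second copy of (1) with the same input and the same $\boldsymbol c_0,\boldsymbol c_{-1}$, but with noise $n_k+s_k$. Mark its variables by primes, and put $\boldsymbol\delta_k=\boldsymbol c_k'-\boldsymbol c_k$. For $l\le T$,
$$
|\delta_{l,j}-V_{l,j}|\le2\lambda T+|F_{l,j}|+|F'_{l,j}|. \tag{9}
$$
Define
$$
g_{k,j}=\big(\mathrm{sgn}(c'_{k,j})-\mathrm{sgn}(c_{k,j})\big)\delta_{k,j}\ge0,\qquad \Pi=\lambda\sum_{k<T}\sum_jq(c_{k-1,j})g_{k,j},
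$$
and
$$
Q=\|\boldsymbol V_T\|^2-\mu\eta\sum_{k<T}s_k^2 .
$$
Thus $\Pi$ measures the energy dissipated by the attractor. Since $E\boldsymbol x_k^T\boldsymbol x_l=0$ for $k\ne l$, we have $EQ=0$.

**Lemma 5.** *Let $K\ge5$, $h\ge K\lambda$, $hT\le\epsilon$ and $H\triangleq h\sqrt T/\mu\ge1$. Put $G=Nh^2T/K$ and $J=\{j:D_j\le K\}$. Suppose that*
$$
\sqrt\xi\le\eta K^{-2}e^{-4H^2}. \tag{10}
$$
*Then, for $l\le T$,*
$$
E\sum_{j\in J}(hT+|V_{T,j}|)(|F_{l,j}|+|F'_{l,j}|)\le CG. \tag{11}
$$
*Moreover, there is a random variable $R\ge0$ such that*
$$
Q+2\Pi\le R,\qquad ER\le CG\big(1+\sqrt{T/N}\log K\big). \tag{12}
$$

*Proof. Step 1: change of measure.* Given $(\omega,\varphi)$, the law of the shifted noise has density $L=\exp(\sum_k s_kn_k-\frac12\sum_k s_k^2)$ with respect to the original law. Since $\sum_k s_k^2\le H^2$, its conditional $L^8$ norm is at most $e^{4H^2}$.

Conditionally, we also have $\|V_{T,j}\|_{L^8}\le ChT$. The variable $F_{l,j}$ is independent of $(\omega,\varphi)$, and $\Pr(j\in J)\le K/T$. Hölder's inequality with exponents $8,8,4/3$ and Lemma 2 bound the left side of (11) by
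$$
C\,\frac KT\,hT\,e^{4H^2}N\mu\sqrt{T\xi}=CKe^{4H^2}\mu\eta H\sqrt\xi .
$$
Since $G=\mu\eta H^2/K$, (11) follows from (10).

The $s_k$ are orthogonal random variables and are independent of the first copy. Hence $E(\sum_{k<l}s_ky_k)^2\le H^2\xi$. With $z_k=y'_k-y_k$, the same change of measure gives
$$
\mu E\Big|\sum_{k<l}s_kz_k\Big|\le2\mu e^{4H^2}H\sqrt\xi\le CG. \tag{13}
$$

*Step 2: energy balance.* Let $\Delta\boldsymbol a_k=\boldsymbol a'_k-\boldsymbol a_k$, so that $\|\Delta\boldsymbol a_k\|\le2\lambda\sqrt N$. We have $\boldsymbol\delta_{k+1}=\boldsymbol\delta_k+\mu(s_k-z_k)\boldsymbol u_k-\Delta\boldsymbol a_k$ and $z_k=\boldsymbol u_k^T\boldsymbol\delta_k$. Expanding the square gives
$$
\begin{aligned}
\|\boldsymbol\delta_{k+1}\|^2-\|\boldsymbol\delta_k\|^2+2\Delta\boldsymbol a_k^T\boldsymbol\delta_k
&\le\mu\eta s_k^2+2\mu(1-\eta)s_kz_k-\mu(2-\eta)z_k^2\\
&\qquad+4\eta\lambda(|s_k|+|z_k|)+4N\lambda^2\\
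&\le\mu\eta s_k^2+2\mu(1-\eta)s_kz_k+12N\lambda h .
\end{aligned}
$$
The last step uses $4\eta\lambda|z_k|\le\mu z_k^2+4N\lambda^2$. Since $q$ is $1/\epsilon$-Lipschitz,
$$
\Delta a_{k,j}\delta_{k,j}\ge\lambda q(c_{k-1,j})g_{k,j}-(\lambda/\epsilon)|\delta_{k-1,j}||\delta_{k,j}| .
$$
Sum over $k<l$, and let $\Pi_l\ge0$ be the corresponding partial sum of $\Pi$. We obtain
$$
\|\boldsymbol\delta_l\|^2+2\Pi_l\le\mu\eta\sum_{k<T}s_k^2+2\mu\Big|\sum_{k<l}s_kz_k\Big|+12G+\frac{2\lambda}\epsilon\sum_{k<l}\|\boldsymbol\delta_k\|^2. \tag{14}
$$
The first term on the right is at most $KG$, and $\lambda T/\epsilon\le1/K$. Together with (13), this gives $\max_{l\le T}E\|\boldsymbol\delta_l\|^2\le CKG$. The last three terms of (14) therefore have total mean at most $CG$.

*Step 3: stored energy.* Use $\delta^2\ge V^2-2|V||\delta-V|$ on $J$ and $\delta^2\ge0$ off $J$. Then
$$
\|\boldsymbol\delta_T\|^2\ge\|\boldsymbol V_T\|^2-\sum_{j\notin J}V_{T,j}^2-2\sum_{j\in J}|V_{T,j}||\delta_{T,j}-V_{T,j}|. \tag{15}
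$$
Integrating the first bound of Lemma 4 against the density of $D_j$ gives
$$
E\sum_{j\notin J}V_{T,j}^2\le CG,\qquad \lambda T\,E\sum_{j\in J}|V_{T,j}|\le CG\big(1+\sqrt{T/N}\log K\big).
$$
Combining (14) at $l=T$ with (15), (9) and (11) proves (12). ∎

*Proof of Theorem 1.* We choose large absolute constants $K_1$, then $K_2$, then $C_0$. It suffices to show that (10) fails for some $K\in\{K_1,K_2\}$ and some $H$ with $H^2\le C'(1+\lambda^2/\mu^2)$, where $C'$ depends only on $K_1$ and $K_2$. Let $T_1=\lceil K_1(1+\mu^2/\lambda^2)\rceil$, with $T_1=\infty$ if $\lambda=0$.

*Case 1: $T_1\le N/K_1$.* Take $K=K_1$, $T=T_1$ and $h=K\lambda$. Then
$$
1\le H^2\le2K^3(1+\lambda^2/\mu^2),\qquad G=N\lambda hT .
$$
Since $\mu^2/\lambda\le\mu\sqrt N$, condition (4) gives $hT\le2K^2(\lambda+\mu\sqrt N)\le\epsilon$. Suppose that (10) holds. Because $EQ=0$ and $\sqrt{T/N}\log K\le1$, Lemma 5 yields
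$$
E\Pi\le CG. \tag{16}
$$

We now bound $E\Pi$ from below. By (3) and (4), $\beta\le C/C_0$. The bound in Lemma 3 is then at most $C/C_0+C/\sqrt K$, which is below $1/144$. Define the event
$$
\Omega_{l,j}=\{|c_{l,j}|\le5\lambda T,\ |c_{l-1,j}|\le5\lambda T\}.
$$
It is independent of $(\omega,\varphi)$, and $q(c_{l-1,j})\ge1/2$ on it. For each $l$, at least $N/2$ indices $j$ satisfy $\Pr(\Omega_{l,j}^c)\le1/36$. Call $(l,j)$ *good* if this holds, $l<T$ and $b_{l-1}\ge1/2$. There are at least $NT/4$ good pairs.

By convexity, $g_{l,j}\ge\Gamma(c_{l,j},\delta_{l,j})$, where $\Gamma(c,\delta)=|c+\delta|-|c|-\mathrm{sgn}(c)\delta$. This function is 2-Lipschitz in $\delta$ and satisfies
$$
\tfrac12\big(\Gamma(c,V)+\Gamma(c,-V)\big)=(|V|-|c|)_+ .
$$
Replacing $\varphi$ by $\varphi+\pi$ reverses $V_{l,j}$ and leaves the first copy unchanged. For a good pair, Lemma 4 and the Cauchy–Schwarz inequality give
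$$
E[|V_{l,j}|\mathbf 1_{\Omega_{l,j}}\mid\omega]\ge\nu_{l,j}/3-\nu_{l,j}/6=\nu_{l,j}/6 .
$$
Together with (9), these facts imply
$$
E[g_{l,j}\mathbf 1_{\Omega_{l,j}}\mid\omega]\ge\frac{\nu_{l,j}}6-9\lambda T-2E\big[|F_{l,j}|+|F'_{l,j}|\ \big|\ \omega\big].
$$
Integrate this over the event $D_*\le D_j\le K$. By the second bound of Lemma 4, the first term contributes at least $C^{-1}h\log(K/D_*)$. The second costs at most $9\lambda K=9h$. Now multiply by $\lambda/2$, sum over the good pairs, and apply (11) to the third term. All omitted parts of $\Pi$ are nonnegative, so
$$
E\Pi\ge G\,(C^{-1}\log K-C).
$$
This contradicts (16) when $K_1$ is large.

*Case 2: $T_1>N/K_1$.* For $N\ge4K_1^2$, this implies $\lambda\le2K_1\mu/\sqrt N$. Take $K=K_2$, $T=N$ and $h=2K_1K_2\mu/\sqrt N$. Then $h\ge K\lambda$ and $H=2K_1K_2$, and (4) gives $hT\le\epsilon$. If (10) holds, then (12), $\Pi\ge0$ and $EQ=0$ give
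$$
E|Q|=2EQ_+\le Ch^2N^2\,\frac{\log K_2}{K_2}. \tag{17}
$$
On the other hand,
$$
Q=\sum_{m\ne m'}Z_{mm'}x_mx_{m'},\qquad Z_{mm'}=\mu^2\sum_{l=0}^{N-1}s_{m+l}s_{m'+l},
$$
where $|m|,|m'|<N$. Given $(\omega,\varphi)$, the second moment of $Q$ is $\zeta=2\sum_{m\ne m'}Z_{mm'}^2\le8h^4N^4$. Its fourth moment is at most $81\zeta^2$, by Bonami's inequality for polynomials of degree two in independent signs [19, Chapter 9]. Thus (8) gives $E|Q|\ge E\sqrt\zeta/9$.

The average of $Z_{mm'}$ over $\varphi$ is $\frac12h^2\cos(\omega(m-m'))\sum_{l<N}b_{m+l}b_{m'+l}$. The last sum is at least $N/C$ when $|m|,|m'|\le N/8$. Jensen's inequality then gives $E\zeta\ge h^4N^4/C$. Therefore
$$
E|Q|\ge\frac{E\zeta}{9\sqrt8\,h^2N^2}\ge\frac{h^2N^2}{C},
$$
which contradicts (17) when $K_2$ is large. ∎

### 4.2. Attainable Excess MSE

In this subsection, constants may depend on the number $A$ below.

**Theorem 2.** *Let $A\ge1$, $\|\boldsymbol\theta\|_1\le A\sigma$, $\epsilon\ge\sigma/A$, $\mu N\le1$ and $\lambda=\mu\sigma N^{-1/4}$.*

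*(a) On the tapped delay line, every orthogonal $\boldsymbol\Psi$ gives $\xi\le C\big((\mu N)^2+N^{-1/4}\big)\sigma^2$.*

*(b) On the tapped delay line with $\boldsymbol\Psi=\boldsymbol I$, and in the independence model with any $\boldsymbol\Psi$, we have $\xi\le CN^{-1/5}\sigma^2$.*

We compare (1) with a recursion that has no error feedback and is started from zero:
$$
\boldsymbol r_{k+1}=\boldsymbol r_k+\mu n_k\boldsymbol u_k-\lambda\,\mathrm{sgn}(\boldsymbol r_k).
$$

**Lemma 6.** *For each $p$ there is a constant $C_p$ with $\|r_{k,j}\|_{L^p}\le C_p\mu N^{1/4}$. Moreover, $E(\boldsymbol u_k^T\boldsymbol r_k)^2$ is at most $C\eta^2$ in case (a) and at most $CN^{-1/2}$ in case (b).*

*Proof.* Let $M_l=\mu\sum_{m=k-l}^{k-1}n_mu_{m,j}$. Going back to the last instant at which the coordinate was zero or had the opposite sign gives
$$
|r_{k,j}|\le2\lambda+\sup_l(|M_l|-\lambda l)_+ .
$$
Given the input, $M_l$ is a Gaussian martingale in $l$, and $\|M_l\|_{L^{2p}}\le C_p\mu\sqrt l$. Suppose the supremum exceeds $t\lambda\sqrt N$ with $t\ge1$. Then, for some $i\ge0$, the maximum of $|M_l|$ over $l\le2^{i+1}t\sqrt N$ exceeds $2^it\lambda\sqrt N$. Doob's inequality and summation over $i$ bound the probability of this by $C_pt^{-p}$. Since $p$ is arbitrary and $\lambda\sqrt N=\mu N^{1/4}$, the moment bounds follow.

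Consider case (b). In the time basis, $r_{k,j}$ depends only on the noise and on the symbols before $x_{k-j}$. For $i<j$, the symbol $x_{k-i}$ is therefore independent of $(r_{k,i},r_{k,j},x_{k-j})$. In the independence model, $\boldsymbol u_k$ is independent of $\boldsymbol r_k$. In both situations,
$$
E(\boldsymbol u_k^T\boldsymbol r_k)^2=E\|\boldsymbol r_k\|^2\le C\mu^2N^{3/2}\le CN^{-1/2}.
$$

For case (a), let $T$ be a power of two in $[\sqrt N,2\sqrt N)$. Let $\boldsymbol U$ have the rows $\boldsymbol u_k^T$, $0\le k<T$. The matrix $\boldsymbol U\boldsymbol U^T$ has diagonal entries $N$ and off-diagonal entries of mean square $N$. Bounding the off-diagonal part by its Frobenius norm gives $E\|\boldsymbol U\|^4\le CN^2$. Write
$$
\boldsymbol r_k=\boldsymbol r_0+\mu\sum_{l<k}n_l\boldsymbol u_l-\lambda\sum_{l<k}\mathrm{sgn}(\boldsymbol r_l).
$$
We bound the mean squared norm of the contribution of each term to the vector $(\boldsymbol u_k^T\boldsymbol r_k)_{k<T}$. The first gives at most $E\|\boldsymbol U\|^2\|\boldsymbol r_0\|^2\le C\eta^2T$. The second gives at most $\mu^2NT^2\le4\eta^2$.

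For the third, use the binary expansion of $k$ to split $[0,k)$ into dyadic intervals of distinct lengths. The interval of length $m$, if present, depends only on $\lfloor k/m\rfloor$ and contributes a vector of norm at most $\lambda m\sqrt N$. The total contribution of length $m$ thus has norm at most $\sqrt{T/m}\,\|\boldsymbol U\|\lambda m\sqrt N$. Summing over dyadic $m<T$ gives $C\|\boldsymbol U\|\lambda T\sqrt N$, whose mean square is at most $C\lambda^2N^2T^2\le C\eta^2T$. Dividing the three bounds by $T$ proves the claim. ∎

*Proof of Theorem 2.* Lemma 1 gives $\xi\le C$ and $\beta\le CN^{-3/4}$. Drop the index $k$, and write $q_j=q(c_{k,j})$ and $\boldsymbol\Delta=\boldsymbol c_{k+1}-\boldsymbol c_k$. Inequality (2) and the vanishing mean increment of $\|\boldsymbol r_k\|^2$ give
$$
\mu\xi+2\lambda\sum_jE|c_j|q_j\le\mu\eta+C\lambda,\qquad 2\lambda E\|\boldsymbol r\|_1\le\mu\eta+C\lambda. \tag{18}
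$$

To cancel the terms $\mu\eta$, we use the mean increment of $\sum_jf(c_j)r_j$, where $f(t)=tq(t)$. The derivative $f'=q^2$ is bounded and Lipschitz, so $f(c_j+\Delta_j)=f(c_j)+q_j^2\Delta_j+O(|\Delta_j|^{3/2})$. Hölder's inequality, $Ee_k^2\le C$ and Lemma 6 give
$$
\sum_jE|\Delta_j|^{3/2}|r_{k+1,j}|\le CN\mu^{3/2}\cdot\mu N^{1/4}\le C\lambda .
$$
Since the mean increment is zero,
$$
\sum_jE\big[f(c_j)(r_{k+1,j}-r_j)\big]+\sum_jE\big[q_j^2\Delta_jr_{k+1,j}\big]\le C\lambda. \tag{19}
$$
The first sum is at least $-\lambda\sum_jE|c_j|q_j$. Put $Y=\sum_jq_j^2u_jr_j$. Averaging over $n_k$ shows that the second sum is at least
$$
\mu^2\sum_jEq_j^2u_j^2-\mu E[yY]-\lambda E\|\boldsymbol r\|_1-C\lambda .
$$
By the Cauchy–Schwarz inequality, $\mu^2\sum_jE(1-q_j^2)u_j^2\le C\mu\sqrt\beta\le C\lambda$. Hence (19) becomes
$$
\mu\eta\le\lambda\sum_jE|c_j|q_j+\lambda E\|\boldsymbol r\|_1+\mu E[yY]+C\lambda .
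$$
Adding twice this inequality to the two in (18) yields $\mu\xi\le2\mu E[yY]+C\lambda$. It follows that
$$
\xi\le4EY^2+CN^{-1/4}. \tag{20}
$$
Finally, Hölder's inequality with exponents $15/14$ and $15$ gives
$$
E(Y-\boldsymbol u^T\boldsymbol r)^2\le N\sum_jE(1-q_j^2)^2u_j^2r_j^2\le CN^2\beta^{14/15}\mu^2N^{1/2}\le C\eta^2N^{-1/5}.
$$
Both claims now follow from (20) and Lemma 6. ∎

## 5. Comparison of the Sparsity Bases

*Example 1:* Fix $\eta=\mu N\in(0,1]$, $\epsilon$ and $\sigma$. Let $\boldsymbol\theta$ have a fixed number $S$ of entries equal to $\pm1$, with all other entries zero. Let $N$ grow, and optimize $\lambda$ over $[0,\mu\sigma]$. Table 1 collects the consequences of Proposition 1 and Theorems 1 and 2.

**Table 1.** Steady-state excess MSE for long filters.

| Algorithm | Basis | Regressors | $\xi/\sigma^2$ |
|---|---|---|---|
| Standard LMS | any | delay line | $\eta/(2-\eta)$ |
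| Reweighted $l_1$, ZA, RZA | time | delay line | $O(N^{-1/5})$ |
| Reweighted $l_1$, ZA, RZA | DCT | independent | $O(N^{-1/5})$ |
| Reweighted $l_1$, ZA, RZA | DCT | delay line | $\Theta(\eta^2)$ |
| Standard LMS, thresholded output | any | delay line | $O(N^{-1}\log N)$ |

The third and fourth rows use the same algorithm, the same channel and the same law of each regressor. The independence model therefore underestimates the excess MSE by a factor of order at least $N^{1/5}$. This happens for white input and for every fixed $\eta$, however small.

Within the range of Theorem 1 and for $\lambda\le\mu\sigma$, the gain over standard LMS in the DCT basis is at most $C/\eta$, even for $S=1$. The known-support level $S\kappa$ of Proposition 1 can be reached within a constant factor only if $S$ is at least of order $\mu N^2$.

These results have three limitations. First, the constant $C_0$ produced by the proof is very large, so Theorem 1 gives no numerical information for $N=16$. Second, it concerns the output error $Ey_k^2$ and makes no claim about the coefficient error $E\|\boldsymbol v_k\|^2$, which is the quantity plotted in the DCT example of [6]. The two coincide in the independence model. Third, we have not determined whether the floor persists for $\lambda\gg\mu\sigma$ or for $\epsilon$ violating (4), nor whether the exponent $1/5$ can be improved.

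## 6. Conclusions

The reweighted $l_1$-norm penalized LMS algorithm has been analyzed on a tapped delay line for step sizes up to $1/N$. For fixed $\mu N$, its excess MSE on sparse channels can be made to vanish as the filter grows if the sparsity is in the time basis. In the DCT basis, the best excess MSE over all attraction strengths up to the gradient noise level has exact order $(\mu N)^2\sigma^2$. The same holds for ZA-LMS and RZA-LMS, and the independence model misses the effect. For long DCT-sparse channels, running standard LMS and thresholding its output avoids the floor and comes within a logarithmic factor of the known-support error.

## References

[1] B. Widrow, S. D. Stearns, *Adaptive Signal Processing*, Prentice Hall, 1985.

[2] A. H. Sayed, *Fundamentals of Adaptive Filtering*, Wiley, 2003.

[3] Y. Chen, Y. Gu, A. O. Hero, Sparse LMS for system identification, in: Proc. IEEE ICASSP, 2009.

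[4] Y. Gu, J. Jin, S. Mei, $l_0$ norm constraint LMS algorithm for sparse system identification, IEEE Signal Process. Lett. 16 (2009).

[5] E. J. Candès, M. B. Wakin, S. P. Boyd, Enhancing sparsity by reweighted $l_1$ minimization, J. Fourier Anal. Appl. 14 (2008).

[6] O. Taheri, S. A. Vorobyov, Reweighted $l_1$-norm penalized LMS for sparse channel estimation and its analysis, arXiv:1401.3566, 2014.

[7] K. Shi, P. Shi, Convergence analysis of sparse LMS algorithms with $l_1$-norm penalty based on white input signal, Signal Process. 90 (2010).

[8] G. Su, J. Jin, Y. Gu, J. Wang, Performance analysis of $l_0$ norm constraint least mean square algorithm, IEEE Trans. Signal Process. 60 (2012).

[9] Y. Chen, Y. Gu, A. O. Hero, Regularized least-mean-square algorithms, arXiv:1012.5066, 2010.

[10] C. Wang, J. Mattingly, Y. M. Lu, Scaling limit: Exact and tractable analysis of online learning algorithms with applications to regularized regression and PCA, arXiv:1712.04332, 2017.

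[11] J. E. Mazo, On the independence theory of equalizer convergence, Bell Syst. Tech. J. 58 (1979).

[12] S. Florian, A. Feuer, Performance analysis of the LMS algorithm with a tapped delay line (two-dimensional case), IEEE Trans. Acoust. Speech Signal Process. 34 (1986).

[13] H. J. Butterweck, A wave theory of long adaptive filters, IEEE Trans. Circuits Syst. I 48 (2001).

[14] M. Rupp, Asymptotic equivalent analysis of the LMS algorithm under linearly filtered processes, EURASIP J. Adv. Signal Process. (2016), Article 18.

[15] B. M. Sanandaji, T. L. Vincent, M. B. Wakin, Concentration of measure inequalities for Toeplitz matrices with applications, arXiv:1112.1968, 2011.

[16] A. Gelb, W. E. Vander Velde, *Multiple-Input Describing Functions and Nonlinear System Design*, McGraw-Hill, 1968.

[17] D. L. Donoho, I. M. Johnstone, Ideal spatial adaptation by wavelet shrinkage, Biometrika 81 (1994).

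[18] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.

[19] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
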